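# Sharp Limits to the Asymptotic Theory of Bayes Factor in Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the available regularity conditions, the Bayes factor of a misspecified stochastic differential equation ($SDE$) against the true one decays like $e^{-\delta T}$, where $\delta$ is the least Kullback–Leibler rate in the model. Maitra and Bhattacharya (2015b) also argue that the variance of the normalized log-Bayes factor need not vanish for one individual, and that adding individuals restores convergence. We investigate how far these statements extend.

We consider compact, finite-dimensional models whose standardized drift discrepancy is bounded and is Lipschitz in the parameter, with a state-dependent constant. For every prior, and without ergodicity, we bound the log-Bayes factor from above, up to $o(T)$, by minus the squared distance from the model to an explicit convex set determined by the observed path. Our main result is a matching lower bound. A trigonometric model attains the upper bound whenever the true $SDE$ has unit diffusion and bounded drift, the logarithm of the Lipschitz constant is smooth and convex, and the path spends little time where that constant is bounded.

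This yields analytic, time-homogeneous, one-parameter examples in which every likelihood ratio has almost sure rate $-\delta$. For geometric Brownian motion with growth rate $v>0$, the Bayes factor has rate $-(\sqrt\delta-\sqrt v)_+^2$. For Brownian motion, the log-Bayes factor has variance of order $T^2$ and an explicit limit law. In the latter example the normalized log-Bayes factor of $n(T)$ individuals converges almost surely if $n(T)/\log\log T\to\infty$, though not to $-\delta$. It fails to converge if this ratio has a finite limit.

## 1 Introduction

Systems of $SDE$'s with random effects describe individuals whose responses evolve randomly in continuous time, and Bayes factors are a natural tool for choosing their drift functions and covariates. Maitra and Bhattacharya (2015a) study these Bayes factors as the number $n$ of individuals grows. Maitra and Bhattacharya (2015b), henceforth MB, also let the observation time $T$ grow.

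Adapting Walker, Damien and Lenk (2004), MB obtain $T^{-1}E\log I_T\to-\delta$ for the Bayes factor $I_T$ of one individual. They report that $T^{-2}\mathrm{Var}(\log I_T)$ is bounded but need not vanish, and they recover almost sure convergence by letting first $n$ and then $T$ tend to infinity. Their condition (H4″) makes the ratio of drift to diffusion essentially free of the state.

The most general result of this type known to us is that of Chatterjee, Maitra and Bhattacharya (2020), based on Shalizi (2009). It gives the Kullback–Leibler rate almost surely for dependent data. Among other things, it assumes that the normalized log-likelihood converges uniformly outside sets of exponentially small prior mass, and it does not give the rate when this fails. The familiar failures of Bayesian asymptotics, such as that of Barron, Schervish and Wasserman (1999), use infinite-dimensional models.

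We show that for $SDE$'s the Kullback–Leibler rate can fail with one parameter and a uniform prior, and we identify the sharp bound that replaces it. Suppose that about $e^{h(x)}$ parameter values can be distinguished when the process is at $x$. A drift perturbation can then be hidden by the averaging over the prior if, for every $u$, it accumulates at most $u$ units of information while $h(X)\le u$. Theorem 5 shows that, for bounded Lipschitz models, nothing more can be hidden. Theorem 6 shows that, under condition (H3) below, a trigonometric model hides all of it.

The variance phenomenon described by MB cannot occur under (H4″), as Remark 1 explains. Theorem 9 shows that it does occur beyond (H4″), even though every individual likelihood ratio has the same non-random rate. Theorem 11 determines how many individuals are then needed.

The closest earlier mathematics comes from spin glasses and communication theory.

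- Our variational problem has the form of the free energy of the generalized random energy model (Derrida, 1985; Capocaccia, Cassandro and Picco, 1987). Its solution by a concave majorant is that of Bovier and Kurkova (2004).
- The expression $(\sqrt\delta-\sqrt v)^2$ is a classical exponent for orthogonal signals in white noise. Merhav (2010) relates threshold effects for such signals to the random energy model.
- Shamov (2016) identifies mixtures of Gaussian likelihood ratios with multiplicative chaos.

These works concern Gaussian fields with a prescribed covariance. Our log-likelihood field is not Gaussian, and its hierarchy is generated by the same Wiener process that supplies its fluctuations. The formula therefore has to be proved path by path. For this we combine a truncated second moment, in the manner of Berestycki (2017), with the relation between partition functions and overlaps used for directed polymers by Carmona and Hu (2002) and Comets, Shiga and Yoshida (2003).

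Section 2 sets up the problem, and Section 3 contains the assumptions and preliminary lemmas. Section 4 gives the two bounds for one individual, and Section 5 the examples. Section 6 treats systems of $SDE$'s, and Section 7 concludes. Proofs are in the supplement.

## 2 Formalization of the model comparison problem

Let the true scalar $SDE$ and the competing model be
$$dX(t)=b_0(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),\tag{2.1}$$
$$dX(t)=(b_0+\sigma a_\theta)(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),\tag{2.2}$$
with a common non-random initial value and a prior $\pi$ for $\theta\in\Theta$. We assume that $\sigma>0$ on the state space and that (2.1) has a non-explosive solution, unique in law. The set-up of MB corresponds to $\sigma a_\theta=\phi_{\xi_1}b_{\beta_1}-\phi_{\xi_0}b_{\beta_0}$. Probabilities and expectations refer to (2.1), with filtration $(\mathcal F_t)$.

### 2.1 The Bayes factors

Write $a_\theta(t)=a_\theta(t,X(t))$ and
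$$\|y\|^2=\|y\|_T^2=\frac12\int_0^Ty(t)^2\,dt.$$
The likelihood ratio and the Bayes factor are
$$L_T(\theta)=\exp\Big(\int_0^Ta_\theta\,dW-\|a_\theta\|_T^2\Big),\qquad I_T=\int_\Theta L_T(\theta)\,\pi(d\theta).$$
Thus $E\|a_\theta\|_T^2$ is the Kullback–Leibler divergence. For $n$ independent individuals with $iid$ random effects $\theta^{(i)}\sim\pi$, the Bayes factor is $\tilde I_{n,T}=\prod_{i=1}^nI_{i,T}$, where the processes $I_{i,\cdot}$ are independent copies of $I$.

### 2.2 The set of undetectable perturbations

For measurable $H:[0,T]\to\mathbb R$, define
$$\mathcal C_T(H)=\big\{y\in L^2[0,T]:\ \|y1_{\{H\le u\}}\|^2\le u\ \text{ for all }u\ge0\big\},$$
$$D_T(a,H)=\inf_{y\in\mathcal C_T(H)}\|a-y\|.$$
The set $\mathcal C_T(H)$ is closed and convex, and is stable under decreasing $|y|$. Hence its nearest point to $a$ has the form $c(t)a(t)$ with $0\le c\le1$.

### 2.3 Mode of convergence

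Events indexed by integers $T$ hold *with overwhelming probability* (w.o.p.) if their complements have probability at most $e^{-cT}$, for some $c>0$ and all large $T$. We write $R_T\preceq R'_T$ if, for every $\epsilon>0$,
$$\sup_{T\le t\le T+1}(R_t-R'_t)\le\epsilon T\quad\text{w.o.p.}$$
We write $R_T\approx R'_T$ if this holds in both directions. By the Borel–Cantelli lemma, $R_T\approx R_T'$ implies $R_T-R'_T=o(T)$ almost surely. The letter $C$ denotes constants that do not depend on $T$.

## 3 Assumptions and preliminary results

The upper bound uses two conditions.

**(H1)** $\Theta\subset\mathbb R^d$ is compact, and $a_\theta(t,x)$ is measurable with $|a_\theta(t,x)|\le\Lambda$.

**(H2)** For a real-valued measurable function $h$,
$$|a_\theta(t,x)-a_{\theta'}(t,x)|\le Ce^{h(x)/d}|\theta-\theta'|.$$

From now on $H(t)=h(X(t))$ and $D_T(a)=D_T(a,H)$, except in Lemma 2, which is deterministic. The lower bound uses the following condition on the true process.

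**(H3)** $\sigma\equiv1$, $b_0$ is bounded, and $h$ is convex and $C^2$. For all $M,\epsilon>0$, we have $\mathrm{Leb}\{t\le T:H(t)\le M\}\le\epsilon T$ w.o.p.

Given a bounded, measurable, non-random covariate factor $\phi(t)$, the *trigonometric model* is
$$a_\beta(t,x)=\sqrt{2/d}\ \phi(t)\sum_{l=1}^d\cos\big(\beta_le^{h(x)/d}\big),\qquad \beta\ \text{uniform on}\ \prod_{l=1}^d[2l+1,2l+2].\tag{3.1}$$
It satisfies (H1) and (H2), with any $\Lambda\ge\sqrt{2d}\sup|\phi|$.

**Remark 1.** Suppose that (H4″) of MB holds for all $T$, with coefficients not depending on $T$. Letting $T\to\infty$ in it shows that $b_{\beta_0}^2/\sigma^2>0$ and $b_{\beta_0}b_{\beta_1}/\sigma^2$ are constant in $(t,x)$. Hence $a_\theta(t)$ is a bounded non-random function times a sign common to all $\theta$. After this sign is absorbed into $W$, $\log I_T$ is a $\Lambda\sqrt T$-Lipschitz function of white noise. The Gaussian Poincaré inequality gives $\mathrm{Var}(\log I_T)\le\Lambda^2T$. A variance of order $T^2$ must therefore be sought outside (H4″).

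We shall use two standard facts. Let $N$ be a continuous martingale with $N_0=0$ and $\langle N\rangle_t\le s$, and put $\mathcal E(N)=\exp(N-\langle N\rangle/2)$. Then $P(N_t>x)\le e^{-x^2/(2s)}$ for $x>0$, and $E\,\mathcal E(N)_t^p\le e^{p(p-1)s/2}$ for $p\notin(0,1)$.

Under (H1), Jensen's inequality and Doob's inequality, applied to $I_t/I_s$ and its reciprocal, therefore give
$$P\Big(\sup_{s\le t\le s+r}|\log(I_t/I_s)|>x\Big)\le2e^{\Lambda^2r-x}.\tag{3.2}$$
In particular, $T^{-1}\sup_{t\le T+1}|\log I_t|$, $T\ge1$, is bounded in every $L^p$, $p<\infty$.

**Lemma 2.** *Let $a,y\in L^2[0,T]$, let $H,H'$ be measurable, and let $\gamma>0$.*

*(i) There is $y'$ with $|y'|\le|y|$, $\|y-y'\|^2\le\gamma$, and $\|y'1_{\{H\le u\}}\|^2=(\|y1_{\{H\le u\}}\|^2-\gamma)_+$ for all $u$. In particular, if $\|y1_{\{H\le u\}}\|^2\le u+\gamma$ for all $u\ge0$, then $D_T(y,H)\le\sqrt\gamma$.*

*(ii) If $\|a\|^2\le m$ and $\sup|H\wedge m-H'\wedge m|\le\gamma$, then $|D_T(a,H)-D_T(a,H')|\le\sqrt\gamma$.*

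*(iii) For measurable $G\subset[0,T]$, $\ 0\le D_T(a,H)^2-D_T(a1_{G^c},H)^2\le\|a1_G\|^2$.*

*(iv) $D_T(a,H)^2=T\,D_1\big(a(T\cdot),H(T\cdot)/T\big)^2$.*

*(v) Let $H\ge0$ be bounded, and let $A(u)=\|a1_{\{H\le u\}}\|^2$ be continuous with $A(0)=0$. If $\hat A$ is the least concave majorant of $A$ on $[0,\infty)$, then*
$$D_T(a,H)^2=\int_0^\infty\Big(\sqrt{\hat A'(u)}-1\Big)_+^2du.$$

For the proofs we split $[0,T]$ according to the level of $H$. Fix $\eta\in(0,1)$ and an integer $K\ge3$ with $(K-2)\eta\ge\Lambda^2/2$. Put
$$G_0=\{H\le\eta T\},\qquad G_k=\{k\eta T<H\le(k+1)\eta T\}\quad(1\le k<K),\qquad G_K=\{H>K\eta T\}.$$
The martingales $M_k(\theta)_t=\int_0^t1_{G_k}a_\theta\,dW$ are orthogonal for different $k$, whatever the parameter values. Write $V_k(\theta)=\langle M_k(\theta)\rangle_T$.

Call a Borel function $f$ *$\rho$-oscillating* if $|f|\le1$ and $|\int_{x_1}^{x_2}f|\le\rho$ for all $x_1<x_2$.

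**Lemma 3.** *Assume (H3), and let $\phi$ be non-random with $|\phi|\le\Lambda$.*

*(i) For $0<\rho\le1$ and integers $j\ge0$, there is an $\mathcal F_{j+1}$-measurable $O_j(\rho)\in[0,\Lambda^2]$ with $E[O_j(\rho)|\mathcal F_j]\le C\rho^{1/6}$ such that*
$$\Big|\int_j^{j+1}\phi^2(t)f(X(t))\,dt\Big|\le O_j(\rho)$$
*simultaneously for all $\rho$-oscillating $f$. Here $C$ does not depend on $j$ or $\rho$.*

*(ii) If $u\ge h(0)+1$, $\lambda\ne0$, and $B\subset[u,\infty)$ is an interval, then $1_{\{h\in B\}}\cos(\lambda e^h)$ is $(Ce^{-u}/|\lambda|)$-oscillating, with $C$ depending only on $h$.*

*(iii) Let $\Delta_T$ be the supremum of $|\int_0^t\phi^21_{G_k}\cos(\lambda e^H)\,ds|$ over integers $t\le T$, $0\le k\le K$, and $|\lambda|\ge\min(1,e^{-(k-1)\eta T})$. For every $\epsilon>0$, $\Delta_T\le\epsilon T$ w.o.p.*

## 4 Sharp bounds on the Bayes factor for an individual $SDE$

### 4.1 A key lemma on undetectable amplitudes

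Consider (3.1) with $d=1$, allowing $\Theta$ to be any interval of length one in $[1,\infty)$. Fix $c\in[0,1]^{K+1}$ with $c_0=c_1=c_2=0$, and damp the perturbation by the factor $c_k$ on $G_k$:
$$\ell_t(\beta)=\mathcal E\Big(\sum_kc_kM_k(\beta)\Big)_t,\qquad Z_t=\int_\Theta\ell_t(\beta)\,d\beta.$$
Let $\mathcal A_c$ be the event that
$$\sum_{j\le k}c_j^2\|\phi1_{G_j}\|^2\le(k-2)_+\eta T\qquad(0\le k\le K).$$

**Lemma 4.** *Assume (H3). For every $\epsilon>0$, w.o.p. either $\mathcal A_c$ fails or $Z_T\ge e^{-\epsilon T}$.*

### 4.2 Main results

**Theorem 5.** *Assume (H1) and (H2). For every prior,*
$$\log I_T\preceq-\inf_{\theta\in\Theta}D_T(a_\theta)^2.$$

**Theorem 6.** *Assume (H3). In the trigonometric model (3.1), for every $d\ge1$,*
$$\sup_\beta\big|\|a_\beta\|_T^2-\|\phi\|_T^2\big|\approx0\qquad\text{and}\qquad\log I_T\approx-D_T(\phi)^2\approx-\inf_\beta D_T(a_\beta)^2.$$

So Theorem 5 cannot be improved for any true process and function $h$ satisfying (H3).

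### 4.3 When the Kullback–Leibler rate is correct

**(H4)** Almost surely, $T^{-1}\|a_\theta\|_T^2\to\mathcal K(\theta)$ uniformly in $\theta$. The function $\mathcal K$ is non-random, and its infimum and its $\pi$-essential infimum both equal $\delta$.

Under (H1) and (H4), $T^{-1}\log L_T(\theta)\to-\mathcal K(\theta)$ almost surely and in $L^2$, for each $\theta$. By Theorem 6, under (H3) the model (3.1) with $\phi\equiv\sqrt{2\delta}$ satisfies (H4) with $\mathcal K\equiv\delta$.

**Corollary 7.** *Assume (H1), (H2) and (H4).*

*(a) Almost surely all limit points of $T^{-1}\log I_T$ lie in $[-\delta,0]$. Moreover, $\limsup T^{-2}\mathrm{Var}(\log I_T)\le\delta^2/4$.*

*(b) We have $T^{-1}\log I_T\to-\delta$, almost surely and in $L^2$, provided that*
$$T^{-1}\mathrm{Leb}\{t\le T:H(t)>\epsilon T\}\to0\quad\text{almost surely, for every }\epsilon>0.\tag{4.1}$$

*(c) Under (H3), for the model (3.1) with $\phi\equiv\sqrt{2\delta}>0$, condition (4.1) is also necessary for almost sure convergence to $-\delta$.*

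Condition (4.1) holds for every positive recurrent true diffusion, whatever $h$ may be.

## 5 Illustration with one-parameter special cases

In this section $\delta>0$, and $\beta$ is uniform on $[3,4]$.

### 5.1 Transient processes

**Theorem 8.** *(a) Let $v>0$ and $Y(0)=1$. Let the true and competing equations be*
$$dY=(v+\tfrac12)Y\,dt+Y\,dW,\qquad dY=\big(v+\tfrac12+2\sqrt\delta\cos(\beta Y)\big)Y\,dt+Y\,dW.$$
*Then (H4) holds with $\mathcal K\equiv\delta$, but almost surely*
$$T^{-1}\log I_T\to-(\sqrt\delta-\sqrt v)_+^2.$$
*For this true process, no model satisfying (H1), (H4) and (H2) with $h(y)=\log y$ has a larger upper limit.*

*(b) Let $0<v<\delta$, let the truth be $dX=\tanh X\,dt+dW$ with $X(0)=0$, and let*
$$a_\beta(x)=2\sqrt\delta\cos\big(\beta(e^{\delta x}+e^{-vx})\big).$$
*Then (H4) holds with $\mathcal K\equiv\delta$, and $T^{-2}\mathrm{Var}(\log I_T)\to(\sqrt\delta-\sqrt v)^4/4$.*

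In (a) the coefficients are analytic and have linear growth, yet exponential decay disappears when $v\ge\delta$. Letting $v\downarrow0$ in (b) shows that the constant $1/4$ in Corollary 7 is best possible.

### 5.2 A recurrent process with a random rate

In Theorem 8(b) the variance arises because the path chooses one of two directions of escape. In the next example the tail $\sigma$-field is trivial. Compare
$$dX=dW\quad\text{(true)}\qquad\text{with}\qquad dX=2\sqrt\delta\cos\big(\beta e^{X^2}\big)dt+dW,\qquad X(0)=0.\tag{5.1}$$
Put $A(u)=\delta\,\mathrm{Leb}\{s\le1:W(s)^2\le u\}$, and define
$$\Xi=\int_0^\infty\Big(\sqrt{\hat A'(u)}-1\Big)_+^2du,\qquad\delta_*=E\,\Xi.$$

**Theorem 9.** *In (5.1), condition (H4) holds with $\mathcal K\equiv\delta$. Nevertheless, $T^{-1}\log I_T$ converges in law, and with all moments, to $-\Xi$. The law of $\Xi$ has support $[0,\delta]$. In particular,*
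$$T^{-1}E\log I_T\to-\delta_*\in(-\delta,0),\qquad T^{-2}\mathrm{Var}(\log I_T)\to\mathrm{Var}\,\Xi>0.$$

**Remark 10.** Condition (H6″) of MB requires the instantaneous rate $\frac12Ea_\beta(t)^2$ to be at least $\delta$ at every time. One covariate suffices to arrange this.

The function $p(t,\beta)=2E\cos^2(\beta e^{W(t)^2})$ is continuous and positive on $[0,\infty)\times[3,4]$. It tends to $1$ uniformly in $\beta$. Indeed, $\cos(2\beta e^{x^2})$ has uniformly bounded primitives by Lemma 3(ii), and the density of $W(t)$ has total variation $O(t^{-1/2})$.

In (3.1), take $d=1$, $h(x)=x^2$ and $\phi(t)=\{2\delta/\min_\beta p(t,\beta)\}^{1/2}$. Then the instantaneous rate is at least $\delta$ and tends to $\delta$, and conditions (H1″)–(H3″) and (H5″)–(H7″) of MB hold. Since $\|\phi-\sqrt{2\delta}\|_T^2=o(T)$ and $D_T$ is 1-Lipschitz, Theorems 9 and 11 apply unchanged. Hence the convergence theorems of MB cannot be deduced from these six conditions alone.

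## 6 Asymptotics of the Bayes factor when individuals and time increase together

Let $J(x)=\sup_\lambda\{\lambda x-\log Ee^{\lambda\Xi}\}$. For $\kappa\in[0,\infty]$, define
$$\mathcal S_\kappa=\{x\in[0,\delta]:J(x)\le1/\kappa\}.$$
The function $J$ is convex, is finite on $(0,\delta)$, and vanishes only at $\delta_*$. So $\mathcal S_0=[0,\delta]$, $\mathcal S_\infty=\{\delta_*\}$, and $\mathcal S_\kappa$ is a non-degenerate interval whenever $\kappa<\infty$.

**Theorem 11.** *Consider independent individuals, each as in (5.1). Let $n=n(T)\ge1$ be non-random, with $n(T)/\log\log T\to\kappa\in[0,\infty]$. Almost surely, the set of limit points of*
$$-\frac1{nT}\log\tilde I_{n,T}\qquad(T\to\infty)$$
*is $\mathcal S_\kappa$. Thus there is almost sure convergence exactly when $\kappa=\infty$, and the limit is then $\delta_*<\delta$.*

**Corollary 12.** *In the setting of Theorem 11, let $B_{n,T}$ be the Bayes factor of the trigonometric model against the model $dX=\sqrt{2\delta_2}\,dt+dW$, whose Kullback–Leibler rate is $\delta_2$. Almost surely, the limit points of $(nT)^{-1}\log B_{n,T}$ are $\{\delta_2-x:x\in\mathcal S_\kappa\}$.*

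If $\kappa=0$ and $0<\delta_2<\delta$, each model is favoured by an exponentially large factor at arbitrarily late times. If $\kappa=\infty$ and $\delta_*<\delta_2<\delta$, the Bayes factor selects the trigonometric model, although each of its members is further from the truth than the rival model.

## 7 Summary and discussion

The Kullback–Leibler rate measures the distance from the model to the true drift. For models satisfying (H1) and (H2), the decay that can be guaranteed is given instead by the distance to the set $\mathcal C_T(H)$ around the true drift. Under (H3) this guarantee is exact in every parameter dimension, and (4.1) is the precise condition for the two rates to agree. Adding individuals averages out the randomness of the rate, but in (5.1) it does not restore the Kullback–Leibler value.

Our results concern scalar equations with bounded standardized discrepancy, and are accurate to $o(T)$. In particular, when the rate in Theorem 8(a) is zero, we do not determine whether $I_T$ itself tends to zero.

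# Supplementary Material

## S-1 Proof of Lemma 2

(i) If $\|y\|^2\le\gamma$, take $y'=0$. Otherwise choose $u_*$ with
$$\|y1_{\{H<u_*\}}\|^2\le\gamma\le\|y1_{\{H\le u_*\}}\|^2.$$
Since Lebesgue measure has no atoms, there is a set $G$ between these two level sets with $\|y1_G\|^2=\gamma$. Take $y'=y1_{G^c}$.

(ii) Let $y$ be the point of $\mathcal C_T(H)$ nearest to $a$, so that $\|y\|^2\le m$. If $u+\gamma<m$, then $\{H'\le u\}\subset\{H\le u+\gamma\}$. Hence $\|y1_{\{H'\le u\}}\|^2\le u+\gamma$ for all $u\ge0$. Apply (i), and then exchange $H$ and $H'$.

(iii) If $y\in\mathcal C_T(H)$, so is $y1_{G^c}$, which gives the first inequality. The point nearest to $a1_{G^c}$ vanishes on $G$, which gives the second.

(iv) This is a change of variable.

(v) The function $\hat A$ is continuous, vanishes at $0$, and is affine on each component of $\{A<\hat A\}$. Let $s$ be its right derivative. For $\lambda>0$ we have $\{s>\lambda\}=[0,u_\lambda)$, where $A(u_\lambda)=\hat A(u_\lambda)$. The measures $dA$ and $s\,du$ thus agree on these sets and have the same total mass. Therefore
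$$\int f(s)\,dA=\int f(s)\,s\,du\qquad\text{for Borel }f\ge0.$$

Put $w=(\sqrt s-1)_+$, $c=1/(1+w)$ and $y_*=c(H)a$. For $0<\tau<1$ we have $\{c^2\ge\tau\}=[u_{1/\tau},\infty)$. Hence
$$\int_0^uc^2dA=\int_0^1\big(A(u)-A(u_{1/\tau})\big)_+d\tau\le\int_0^1\big(\hat A(u)-\hat A(u_{1/\tau})\big)_+d\tau=\int_0^uc^2s\le u.$$
So $y_*\in\mathcal C_T(H)$.

Since $w$ is non-increasing, integration over its level sets gives $\|\sqrt{w(H)}\,y\|^2\le\int w\,du<\infty$ for every $y\in\mathcal C_T(H)$. Equality holds for $y_*$, because $c^2s=1$ wherever $w>0$. Finally, $y_*$ minimizes $(a-y)^2+w(H)y^2$ pointwise. It follows that
$$\|a-y\|^2\ge\|a-y_*\|^2=\int(1-c)^2s\,du=\int w^2du.\qquad\blacksquare$$

## S-2 Proof of Lemma 3

(i) Work conditionally on $\mathcal F_j$, and suppose first that $b_0=0$. The measure $\nu=\int_j^{j+1}\phi^2(t)\delta_{X(t)}\,dt$ has Fourier transform satisfying
$$E|\hat\nu(\zeta)|^2\le\Lambda^4\int_0^1\!\!\int_0^1e^{-\zeta^2|t-s|/2}\,ds\,dt\le\Lambda^4\min(1,4\zeta^{-2}).$$
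So $\nu$ has a density $g\in L^2$.

Let $k_r$ be the uniform density on $[-r,r]$, where $r=\rho^{2/3}$. Since $|1-\hat k_r(\zeta)|\le2\min(1,r|\zeta|)$, Plancherel's identity gives $E\int(g-g*k_r)^2\le Cr$. The integrand is supported in an interval whose length is at most $2$ plus the range of $X$ on $[j,j+1]$. Two applications of the Cauchy–Schwarz inequality give $E\int|g-g*k_r|\le C\sqrt r$.

For $\rho$-oscillating $f$, we have $|f*k_r|\le\rho/r$. We may therefore take
$$O_j(\rho)=\min\Big(\Lambda^2,\ \int|g-g*k_r|+\Lambda^2\rho^{1/3}\Big).$$
Its first two moments are at most $C\rho^{1/3}$.

For bounded $b_0$, Girsanov's theorem shows that the conditional law of the path on $[j,j+1]$ has a density with respect to Wiener measure, with uniformly bounded second moment. The Cauchy–Schwarz inequality gives the bound $C\rho^{1/6}$.

(ii) By convexity, $\{h\in B\}$ is a union of at most two intervals, and $|h'|$ is bounded away from zero on $\{h\ge h(0)+1\}$. On each interval the phase $\lambda e^h$ has a monotone derivative of modulus at least $|\lambda|e^u/C$. Integration by parts gives the claim.

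(iii) Given $\rho$, choose $M\ge h(0)+1$ with $Ce^{-M}\le\rho$, and split $G_0$ at the level $M$. By (i) and (ii), for large $T$,
$$\Delta_T\le\sum_{j<T}O_j(\rho)+\Lambda^2\,\mathrm{Leb}\{t\le T:H(t)\le M\}.$$
By Azuma's inequality, the sum is at most $2C\rho^{1/6}T$ w.o.p. Take $\rho$ small and use (H3). $\blacksquare$

## S-3 Proof of Lemma 4

Put $N_k(\beta)=\sum_{j\le k}c_jM_j(\beta)$ and $N=N_K$, so that $\ell=\mathcal E(N)$. Let $\gamma=\eta/8$ and $\alpha=\gamma^2/(4\Lambda^2)$. We may assume $\epsilon<\min(\eta/8,\alpha/2)$. Throughout, $t\le T$ is an integer.

The identity $2\cos x\cos x'=\cos(x-x')+\cos(x+x')$ gives
$$\Big|\langle M_k(\beta)\rangle_t-\int_0^t\phi^21_{G_k}\,ds\Big|\le\Delta_T,\tag{S.1}$$
$$|\langle M_k(\beta),M_k(\beta')\rangle_t|\le2\Delta_T\qquad\text{if }|\beta-\beta'|\ge e^{-(k-1)\eta T}.\tag{S.2}$$

Let $\pi_t(d\beta)=\ell_t(\beta)\,d\beta/Z_t$, and let $q_t$ be the $\pi_t\otimes\pi_t$-probability that $|\beta-\beta'|\le e^{-\eta T}$. We show that $q_t$ is small unless $Z_t$ is small, and that $Z_t$ hardly moves while $q_t$ is small.

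**Step 1: atypical parameters.** Call $\beta$ *typical* at time $t$ if
$$N_k(\beta)_t-\langle N_k(\beta)\rangle_t\le\gamma T\qquad\text{for all }k.$$
Under the measure $\ell_t(\beta)\,dP$, each $N_k-\langle N_k\rangle$ is a martingale up to time $t$, with bracket at most $\Lambda^2T$. Hence $E[\ell_t(\beta);\ \beta\text{ atypical}]\le(K+1)e^{-2\alpha T}$. By Markov's inequality and a union bound, w.o.p.
$$\int_{\rm atypical}\ell_t(\beta)\,d\beta\le e^{-\alpha T}\qquad\text{for all }t.\tag{S.3}$$

**Step 2: close pairs.** Partition the pairs with $|\beta-\beta'|\le e^{-\eta T}$ into
$$\mathcal P_l=\{e^{-(l+1)\eta T}<|\beta-\beta'|\le e^{-l\eta T}\}\quad(1\le l\le K-2),\qquad\mathcal P_{K-1}=\{|\beta-\beta'|\le e^{-(K-1)\eta T}\}.$$
For $(\beta,\beta')\in\mathcal P_l$, put $R=N(\beta')-N_{l+1}(\beta')$. This involves only levels $k\ge l+2$, and is zero when $l=K-1$. Orthogonality gives
$$\ell_t(\beta)\ell_t(\beta')=\mathcal E(N_{l+1}(\beta'))_t\ e^{\langle N(\beta),R\rangle_t}\ \mathcal E(N(\beta)+R)_t.$$
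If $\mathcal A_c$ holds and $\beta'$ is typical, (S.1) bounds the first factor by $\exp\{(l-1)\eta T+\gamma T+K\Delta_T\}$. By (S.2), the second factor is at most $e^{2K\Delta_T}$.

The integral of the third factor over $\mathcal P_l$ has expectation equal to the area of $\mathcal P_l$, which is at most $2e^{-l\eta T}$. So w.o.p. this integral is at most $e^{-l\eta T+\gamma T}$ for all $l$ and $t$. Also $3K\Delta_T\le2\gamma T$ w.o.p.

On these events, the pairs in each $\mathcal P_l$ with $\beta'$ typical contribute at most $e^{-\eta T+4\gamma T}=e^{-\eta T/2}$. Together with (S.3), this shows that w.o.p., on $\mathcal A_c$,
$$q_t\le Ke^{-\eta T/2}Z_t^{-2}+e^{-\alpha T}Z_t^{-1}\qquad\text{for all }t.\tag{S.4}$$

**Step 3: one unit of time.** For $j<T$, put $U(\beta)=\ell_{j+1}(\beta)/\ell_j(\beta)$ and
$$\bar U=Z_{j+1}/Z_j=\int U\,d\pi_j.$$
Let $\Gamma$ be the increment of $\langle N(\beta),N(\beta')\rangle$ over $[j,j+1]$, so that $|\Gamma|\le\Lambda^2$. The variable $U(\beta)U(\beta')e^{-\Gamma}$ is a stochastic exponential, with conditional mean one and bounded conditional second moment. Thus
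$$\big|E[U(\beta)U(\beta')|\mathcal F_j]-1\big|\le C\,E[\Gamma^2|\mathcal F_j]^{1/2}.$$

Only levels $k\ge3$ contribute to $\Gamma$. If $|\beta-\beta'|>e^{-\eta T}$ and $T$ is large, Lemma 3 therefore gives $|\Gamma|\le2K\,O_j(e^{-\eta T})$. Integrating against $\pi_j\otimes\pi_j$, we obtain
$$E[(\bar U-1)^2|\mathcal F_j]\le C\big(e^{-\eta T/12}+q_j\big).$$
Jensen's inequality gives $E[\bar U^{-2}|\mathcal F_j]\le C$. Applying the Cauchy–Schwarz inequality to $(1-\bar U)/\bar U$ yields
$$E[\bar U^{-1}|\mathcal F_j]\le1+r_j,\qquad r_j=C\big(e^{-\eta T/12}+q_j\big)^{1/2}.$$
Hence $Z_t^{-1}\exp(-\sum_{j<t}r_j)$ is a supermartingale starting at one. With probability at least $1-e^{-\epsilon T/2}$,
$$-\log Z_t\le\frac{\epsilon T}2+\sum_{j<t}r_j\qquad\text{for all }t.\tag{S.5}$$

**Step 4: induction.** Suppose that (S.4) and (S.5) hold, and that $Z_j\ge e^{-\epsilon T}$ for all $j<t$. Then $q_j\le Ke^{-\eta T/4}+e^{-\alpha T/2}$ for these $j$. Hence $\sum_{j<t}r_j\le\epsilon T/2$ once $T$ exceeds a non-random threshold, and (S.5) gives $Z_t\ge e^{-\epsilon T}$. Since $Z_0=1$, the lemma follows. $\blacksquare$

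## S-4 Proof of Theorem 5

By (3.2) and Lemma 2(iii), it suffices to consider integer $T$, both here and in Section S-5. Write $M_k=M_k(\theta)_T$ and
$$Q_k(\theta)=\frac{M_k^2}{2(1+V_k)}.$$

We use the method of mixtures (de la Peña, Klass and Lai, 2004). Integrating $E\,\mathcal E(\sum_k\lambda_kM_k)_T=1$ against independent standard normal $\lambda_k$ gives $E\prod_k(1+V_k)^{-1/2}e^{Q_k}=1$. Hence
$$E\exp\Big(\sum_kQ_k(\theta)\Big)\le(1+\Lambda^2T)^{(K+1)/2}.\tag{S.6}$$
In particular, $\int\exp(\sum_kQ_k)\,d\pi\le e^{\eta T}$ w.o.p.

**Nets.** For each $k<K$, take a net in $\Theta$ of radius $T^{-2}e^{-(k+1)\eta T/d}$, with at most $CT^{2d}e^{(k+1)\eta T}$ points. By (S.6) and a union bound, w.o.p. every point $\theta'$ of the $k$-th net satisfies
$$\sum_{j\le k}Q_j(\theta')\le(k+\tfrac32)\eta T.$$

Let $\theta_k$ be a point of the $k$-th net nearest to $\theta$. For $j\le k$, (H2) gives $|a_\theta-a_{\theta_k}|\le CT^{-2}$ on $G_j$. Thus $|V_j(\theta)-V_j(\theta_k)|\le C/T$, and $M_j(\theta)-M_j(\theta_k)$ has bracket at most $CT^{-3}$.

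Call $\theta$ *regular* if $|M_j(\theta)-M_j(\theta_k)|\le1$ whenever $j\le k<K$. A given $\theta$ is irregular with probability at most $Ce^{-T^3/C}$. Since $EL_T^2\le e^{\Lambda^2T}$, the Cauchy–Schwarz and Markov inequalities show that irregular parameters contribute at most $e^{-T^2}$ to $I_T$, w.o.p.

For regular $\theta$ and $j\le k$, we have $\sqrt{Q_j(\theta)}\le\sqrt{(1+C/T)Q_j(\theta_k)}+1$. So, on the events above and for large $T$,
$$\sum_{j\le k}Q_j(\theta)\le(k+2)\eta T\qquad(k<K).\tag{S.7}$$

**Completing the square.** For regular $\theta$, put $\hat c_k=M_k/(1+V_k)$, let $c_k$ be the point of $[0,1]$ nearest to $\hat c_k$, and set $y=\sum_kc_k1_{G_k}a_\theta$. Then
$$M_k-\frac{V_k}2=Q_k-\frac{(1-\hat c_k)^2(1+V_k)}2+\frac12\le Q_k-\frac{(1-c_k)^2V_k}2+\frac12.$$
Summing over $k$,
$$\log L_T(\theta)\le\sum_kQ_k(\theta)-\|a_\theta-y\|^2+\frac{K+1}2.$$

Moreover, $\|y1_{G_k}\|^2\le Q_k$ and $\|y\|^2\le K\eta T$. By (S.7), $\|y1_{\{H\le u\}}\|^2\le u+2\eta T$ for all $u\ge0$. Lemma 2(i) gives $\|a_\theta-y\|\ge D_T(a_\theta)-\sqrt{2\eta T}$. Since $D_T(a_\theta)\le\Lambda\sqrt{T/2}$, it follows that
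$$\|a_\theta-y\|^2\ge D_T(a_\theta)^2-2\Lambda\sqrt\eta\,T.$$
Integrating over $\theta$, we obtain w.o.p.
$$I_T\le\exp\Big(-\inf_\theta D_T(a_\theta)^2+(2\Lambda\sqrt\eta+\eta)T+\frac{K+1}2\Big)+e^{-T^2}.$$
The last term is negligible, and $\eta$ is arbitrary. $\blacksquare$

## S-5 Proof of Theorem 6

**Comparison of the distances.** Expanding the square gives
$$a_\beta^2=\frac{\phi^2}d\sum_{l,m}\Big[\cos\big((\beta_l-\beta_m)e^{H/d}\big)+\cos\big((\beta_l+\beta_m)e^{H/d}\big)\Big].$$
The terms of frequency zero add up to $\phi^2$, and all other frequencies have modulus at least one. Apply Lemma 3(iii) with $(h/d,\eta/d)$ in place of $(h,\eta)$. This leaves the sets $G_k$ unchanged, and the proof of that lemma does not use the relation between $K$ and $\eta$. We find that, for every $\epsilon>0$, w.o.p.
$$\sup_\beta\sum_k\big|\|a_\beta1_{G_k}\|^2-\|\phi1_{G_k}\|^2\big|\le\epsilon T.\tag{S.8}$$
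This proves the first assertion.

Next, let $a,a'$ be bounded by $\Lambda$, with $\sum_k\big|\|a1_{G_k}\|^2-\|a'1_{G_k}\|^2\big|\le\epsilon T$. Let $y\in\mathcal C_T(H)$ be nearest to $a$, and put
$$y'=\sum_k\min\Big(1,\frac{\|y1_{G_k}\|}{\|a'1_{G_k}\|}\Big)a'1_{G_k}.$$
Here and below, a ratio with zero denominator is read as zero. Then $\|y'1_{\{H\le u\}}\|^2\le u+\eta T$ for all $u\ge0$, and
$$\|a'-y'\|=\Big(\sum_k\big(\|a'1_{G_k}\|-\|y1_{G_k}\|\big)_+^2\Big)^{1/2}\le\|a-y\|+\sqrt{\epsilon T}.$$
By Lemma 2(i) and symmetry, $|D_T(a)-D_T(a')|\le\sqrt{\epsilon T}+\sqrt{\eta T}$.

With (S.8), this gives $\inf_\beta D_T(a_\beta)^2\approx D_T(\phi)^2$. In view of Theorem 5, it remains to prove $-D_T(\phi)^2\preceq\log I_T$.

**Lower bound for $d=1$.** We allow any interval $\Theta\subset[1,\infty)$ of length one. Let $y\in\mathcal C_T(H)$ be nearest to $\phi$, and obtain $y'$ from Lemma 2(i) with $\gamma=3\eta T$. Let $c_k$ be $\|y'1_{G_k}\|/\|\phi1_{G_k}\|$, rounded down to a multiple of $\eta$.

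Then $c_0=c_1=c_2=0$. The inequalities defining $\mathcal A_c$ hold for $k<K$ by the construction of $y'$, and for $k=K$ because $\|\phi\|^2\le(K-2)\eta T$. Also
$$\Big(\sum_k(1-c_k)^2\|\phi1_{G_k}\|^2\Big)^{1/2}\le D_T(\phi)+\sqrt{3\eta T}+\eta\Lambda\sqrt T.\tag{S.9}$$
The vector $c$ is random, but it lies in a finite set that does not depend on $T$. We may therefore argue for each fixed $c$ and take a union bound.

For fixed $c$, put $\Psi(\beta)=\sum_k(1-c_k)(M_k-c_kV_k)$. Direct calculation gives
$$\log L_T(\beta)=\log\ell_T(\beta)+\Psi(\beta)-\frac12\sum_k(1-c_k)^2V_k(\beta).\tag{S.10}$$
Under $\ell_T(\beta)\,dP$, the variable $\Psi(\beta)$ is the terminal value of a continuous martingale with bracket at most $\Lambda^2T$. As in (S.3), w.o.p.
$$\int_{\{\Psi<-\eta T\}}\ell_T(\beta)\,d\beta\le e^{-\eta^2T/(4\Lambda^2)}.$$

Apply Lemma 4 with $\epsilon<\min\{\eta,\eta^2/(4\Lambda^2)\}$. It follows that w.o.p., on $\mathcal A_c$,
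$$\int_{\{\Psi\ge-\eta T\}}\ell_T(\beta)\,d\beta\ge\tfrac12e^{-\eta T}.$$
Combining this with (S.1), (S.9) and (S.10), we obtain w.o.p.
$$\log I_T\ge-\big(D_T(\phi)+\sqrt{3\eta T}+\eta\Lambda\sqrt T\big)^2-2\eta T-(K+1)\Delta_T-\log2.$$
Now $(K+1)\Delta_T\le\eta T$ w.o.p., $D_T(\phi)\le\Lambda\sqrt T$, and $\eta$ is arbitrary. This proves the bound.

**Lower bound for general $d$.** The cross terms $l\ne m$ in $\|a_\beta\|^2$ are negligible uniformly in $\beta$, as in (S.8). Since the prior is a product,
$$\log I_T\approx\sum_{l=1}^d\log I_T^{(l)},$$
where $I_T^{(l)}$ is the Bayes factor of a one-parameter model with $(\phi/\sqrt d,\,h/d)$ in place of $(\phi,h)$. Finally, $\mathcal C_T(H/d)=d^{-1/2}\mathcal C_T(H)$, so that $D_T(\phi/\sqrt d,H/d)^2=D_T(\phi)^2/d$. Summing over $l$ completes the proof. $\blacksquare$

## S-6 Proof of Corollary 7

(a) The non-negative martingale $I_T$ is almost surely bounded, so the upper limit is at most zero. Let $\Theta_\epsilon=\{\mathcal K<\delta+\epsilon\}$, and let $\bar a$ be the prior average of $a_\theta$ over this set. Jensen's inequality gives
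$$\log I_T\ge\log\pi(\Theta_\epsilon)+\int_0^T\bar a\,dW-\sup_{\theta\in\Theta_\epsilon}\|a_\theta\|_T^2.$$
Since $\bar a$ is bounded, the stochastic integral is $o(T)$ almost surely. So the lower limit is at least $-\delta-\epsilon$, for every $\epsilon>0$. By (3.2) and uniform integrability, $\limsup E(T^{-1}\log I_T+\delta/2)^2\le\delta^2/4$.

(b) The definition of $\mathcal C_T(H)$ gives
$$D_T(a_\theta)\ge\|a_\theta1_{\{H\le\epsilon T\}}\|-\sqrt{\epsilon T}.$$
By (H1), (H4) and (4.1), $\liminf T^{-1}\inf_\theta D_T(a_\theta)^2\ge\delta$. Apply Theorem 5, part (a) and (3.2).

(c) Put $c=\min(1,\sqrt{\epsilon/\delta})$. Then $c\phi1_{\{H>\epsilon T\}}\in\mathcal C_T(H)$, so
$$D_T(\phi)^2\le\delta T-(2c-c^2)\,\delta\,\mathrm{Leb}\{t\le T:H(t)>\epsilon T\}.$$
Theorem 6 gives the assertion. $\blacksquare$

## S-7 Proofs of Theorems 8 and 9

All three examples are instances of (3.1) with $d=1$ and $\phi\equiv\sqrt{2\delta}$. Lemma 2(v), with $A(u)=\delta\min(u/v,1)$, gives
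$$D_1\big(\sqrt{2\delta},\,s\mapsto vs\big)^2=(\sqrt\delta-\sqrt v)_+^2\qquad(v>0).\tag{S.11}$$

**Theorem 8(a).** Take $X(t)=\log Y(t)=vt+W(t)$ and $h(x)=x$. For fixed $M$ and $\epsilon$, the probability that $X(t)\le M$ for some $t\ge\epsilon T$ is exponentially small in $T$. So (H3) holds.

Almost surely, $H(Ts)/T\to vs$ uniformly on $[0,1]$. The limit follows from Theorem 6, Lemma 2(ii) and (iv), and (S.11). The last assertion follows from Theorem 5 and the bound
$$D_T(a_\theta)\ge\|a_\theta\|-\Big(\max_{t\le T}H(t)\Big)^{1/2}.$$

**Theorem 8(b).** The law of $X$ on $[0,T]$ has density $e^{-T/2}\cosh X(T)$ with respect to Wiener measure. So it is an equal mixture of Brownian motions with drifts $1$ and $-1$.

The function $h(x)=\log(e^{\delta x}+e^{-vx})$ is convex, and (H3) holds as in (a). On the two components, $H(Ts)/T$ converges uniformly to $\delta s$ and to $vs$. Hence $T^{-1}\log I_T$ converges to $0$ or to $-(\sqrt\delta-\sqrt v)^2$, each with probability one half. The moments converge by (3.2).

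**Theorem 9.** Here $h(x)=x^2$. Let $g''=1_{[-r,r]}$ with $g(0)=g'(0)=0$, so that $|g'|\le r$. Itô's formula gives
$$\int_0^T1_{\{|W|\le r\}}\,dt=2g(W(T))-2\int_0^Tg'(W)\,dW.$$
Both terms have Gaussian tails on the scale $\sqrt T$, so (H3) holds.

For $w\in C[0,1]$, define $F(w)=D_1(\sqrt{2\delta},w^2)^2\in[0,\delta]$. By Lemma 2(iv) and (v),
$$T^{-1}D_T(\phi)^2=F\big(W(T\cdot)/\sqrt T\big)$$
has the law of $\Xi$ for every $T$. Theorem 6 and (3.2) give convergence in law and of moments.

The map $x\mapsto x^2\wedge\delta$ is Lipschitz, so Lemma 2(ii) shows that $F$ is uniformly continuous in the supremum norm. By (S.11), the paths $w(s)=\sqrt{vs}$ give every value in $[0,\delta)$. Wiener measure charges every neighbourhood of each such path. Hence the support of $\Xi$ is $[0,\delta]$. $\blacksquare$

## S-8 Proofs of Theorem 11 and Corollary 12

Put $\Xi_i(T)=F(W_i(T\cdot)/\sqrt T)$ and $\bar\Xi(n,T)=n^{-1}\sum_{i\le n}\Xi_i(T)$.

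**Reduction to $\bar\Xi$.** For integers $T$, let
$$e_i(T)=\sup_{T\le t\le T+1}\big|t^{-1}\log I_{i,t}+\Xi_i(t)\big|.$$
By Theorem 6, (3.2) and the Cauchy–Schwarz inequality, $E(e_1(T)-\epsilon)_+$ decays exponentially. The maximal inequality for averages of $iid$ non-negative variables gives
$$P\Big(\sup_{n\ge1}\frac1n\sum_{i\le n}e_i(T)>2\epsilon\Big)\le\epsilon^{-1}E(e_1(T)-\epsilon)_+.$$
By the Borel–Cantelli lemma, almost surely $(nT)^{-1}\log\tilde I_{n,T}+\bar\Xi(n,T)\to0$, uniformly in $n$. We find the limit points of $\bar\Xi(n(T),T)$ by the blocking argument familiar from the law of the iterated logarithm.

**There are no limit points outside $\mathcal S_\kappa$.** This is immediate for $\kappa=0$. Otherwise write $\mathcal S_\kappa=[x_-,x_+]$, and fix $\epsilon>0$. Both $J(x_--\epsilon)$ and $J(x_++\epsilon)$ exceed $1/\kappa$. We can thus choose a finite $r$ not exceeding either of them, and $\kappa'<\kappa$, with $\kappa'r>1$.

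Let $T_k=q^k$, where $q>1$. Chernoff's bound gives
$$P\big(\bar\Xi(n,T_k)\notin[x_--\epsilon,x_++\epsilon]\ \text{for some }n\ge\kappa'\log k\big)\le\sum_{n\ge\kappa'\log k}2e^{-nr}\le Ck^{-\kappa'r}.$$
This is summable in $k$. For large $k$ and $T\in[T_k,T_{k+1}]$, we have $n(T)\ge\kappa'\log k$. Also $|\Xi_i(T)-\Xi_i(T_k)|\le\delta(q-1)$, by Lemma 2(iii). Apply the Borel–Cantelli lemma, and let $q\downarrow1$ and $\epsilon\downarrow0$.

This completes the proof when $\kappa=\infty$.

**Every point of $\mathcal S_\kappa$ is a limit point when $\kappa<\infty$.** Now let $T_k=k!$ and $n_k=n(T_k)=(\kappa+o(1))\log k$. For $k\ge2$, put $\tau_k=T_k-T_{k-1}$ and
$$w_{i,k}(s)=\frac{W_i(T_{k-1}+s\tau_k)-W_i(T_{k-1})}{\sqrt{\tau_k}},\qquad g_{i,k}=\frac{W_i(T_{k-1})}{\sqrt{\tau_k}}.$$
The $w_{i,k}$ are independent Brownian motions on $[0,1]$. By Lemma 2(iii) and (iv),
$$|\Xi_i(T_k)-F(w_{i,k}+g_{i,k})|\le\delta/k.$$
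Since $g_{i,k}\sim N(0,1/(k-1))$, the Borel–Cantelli lemma gives $\max_{i\le n_k}|g_{i,k}|\to0$ almost surely. By uniform continuity of $F$, almost surely
$$\bar\Xi(n_k,T_k)-\bar F_k\to0,\qquad\text{where }\ \bar F_k=\frac1{n_k}\sum_{i\le n_k}F(w_{i,k}).$$
The variables $\bar F_k$ are independent. Fix $\epsilon>0$, and consider two cases.

- If $\kappa=0$ and $x\in[0,\delta]$, then $p=P(|\Xi-x|<\epsilon)>0$. Hence $P(|\bar F_k-x|<\epsilon)\ge p^{n_k}\ge1/k$ for large $k$.
- If $\kappa>0$ and $J(x)<1/\kappa$, the lower bound in Cramér's theorem gives $P(|\bar F_k-x|<\epsilon)\ge\exp\{-n_k(J(x)+o(1))\}\ge1/k$ for large $k$.

By the second Borel–Cantelli lemma, each such $x$ is almost surely a limit point. These points are dense in $\mathcal S_\kappa$, by convexity of $J$. Taking a countable dense subset proves Theorem 11.

For the constant-drift model, $\log I_T+\delta_2T=\sqrt{2\delta_2}\,W(T)\approx0$. The reduction above shows that its normalized pooled log-Bayes factor tends to $-\delta_2$ almost surely, uniformly in $n$. Corollary 12 follows. $\blacksquare$
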